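# Dynamic Fair Division with Few Intervals per Player

Claude

*Autonomous unpublished manuscript*

## Abstract

A divisible resource is shared among at most $n$ players who arrive one at a time. Each arrival allows resource to be recalled from at most $\tau$ earlier players. Li, Li and Li showed that one recall forces an envy ratio nearly linear in $n$, even for piecewise uniform valuations. We ask what happens when each player's valuation is described by at most $k$ weighted intervals. As in their model, algorithms are deterministic, know $n$, and may leave resource unallocated. We also assume that $k$ is known, and we require every player to hold positive value.

We prove that the envy ratio can be bounded independently of $n$ if and only if $\tau\ge k$, and that it can then be made $1+\varepsilon$. For every fixed $k\ge2$, the optimal ratio with one recall is $n^{1/3}$ up to a factor $O(\log^{2/3}n)$. A second recall reduces it to $O(\sqrt{\log n})$.

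## 1 Introduction

When players join a system over time, keeping the allocation fair means taking resource back from those already present. Walsh [13] introduced an online form of cake cutting. Friedman, Psomas and Vardi [5] proposed limiting the number of players disturbed by each arrival, and showed that one disturbance suffices for constant-factor fairness when the resource is homogeneous.

Li, Li and Li [11] extended this model to heterogeneous valuations. They gave an $O(n)$-envy-free algorithm with one recall per arrival, and proved an $\Omega(n/\log n)$ lower bound for piecewise uniform valuations. They suggested looking for classes of valuations that behave better, and asked whether two or more recalls can improve the ratio.

In their adversary instance, each newcomer wants exactly the current bundle of player 1. If the algorithm cuts that bundle into a million slivers, the newcomer names all of them. A player who wants a few time slots on a server cannot do this. She can still ask for a very short slot inside someone else's bundle, so fine cutting alone does not remove the difficulty. This leads to our question: *how many recalls are needed when each player names only $k$ intervals?*

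**Model and Results.** We use the arrival-only model of [11], with deterministic algorithms that know $n$ and $k$ and may leave resource unallocated. Every player must hold positive value. The lengths and weights of the intervals are unrestricted. For fixed $k$, the best envy ratio behaves as follows.

| Recalls per arrival | Upper bound | Lower bound |
|---|---|---|
| $\tau=1<k$ | $O(n^{1/3})$ (Theorem 3) | $\Omega(n^{1/3}/\log^{2/3}n)$ (Theorem 4) |
| $2\le\tau<k$ | $O(\sqrt{\log n})$ (Theorem 5) | tends to infinity with $n$ (Theorem 2) |
| $\tau\ge k$ | $1+\varepsilon$ for any $\varepsilon>0$ (Theorem 1) | |

Thus one recall per interval is the exact threshold for bounded envy. Below that threshold, a second recall takes the ratio from polynomial to sublogarithmic. This answers the question of [11] about additional recalls within this class of valuations.

Both lower bounds use only piecewise uniform valuations. For fixed $k$ and $\varepsilon$, each of our algorithms gives every player value $\Omega(1/n)$. With $k+1$ recalls we obtain 3-envy-freeness and 12-proportionality together at all times.

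**Additional Related Work.** Later work on limited disruptions treats a homogeneous resource [12], possibly with weighted players [8]. Reallocation has also been studied when indivisible goods arrive and the players are fixed [6, 7]. In static cake cutting, valuations with few pieces are known to admit envy-free protocols with few queries or cuts [1, 9]. To our knowledge, the number of intervals has not been studied under limited recalls.

We borrow several ideas. Cutting every constant piece of a valuation in a fixed proportion is standard; see [2]. Reducing the largest share at each arrival comes from the homogeneous case [5], and aiming a newcomer at an existing bundle comes from [11]. The counters in Theorem 5 form a cup game [4, 10]. The last step of Theorem 2 is a variant of the box game [3].

## 2 Preliminaries

**Dynamic Fair Division Problem.** The resource is $[0,1]$. A *$k$-interval valuation* is a probability measure with density $\sum_a h_a\mathbf 1_{I_a}$, where the sum has at most $k$ terms, $h_a>0$, and each $I_a$ is a closed interval of positive length. It is *piecewise uniform* if it is uniform on a union of at most $k$ disjoint intervals.

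At most $n$ players arrive, and player $i$ reveals $v_i$ on arrival. A *$\tau$-recallable* algorithm then replaces the bundles of at most $\tau$ earlier players by subsets, and gives player $i$ a measurable set that nobody else holds. In particular, bundles never grow. We write $A_j$ for the current bundle of player $j$. Her *share* of an interval $J$ is $|A_j\cap J|/|J|$.

An algorithm is *$\xi$-envy-free* if, after every arrival, all present players $j,j'$ satisfy
$$v_j(A_j)>0\qquad\text{and}\qquad \xi\, v_j(A_j)\ge v_j(A_{j'}).$$
The first condition excludes the empty algorithm. An algorithm is *$\sigma$-proportional* if $v_j(A_j)\ge 1/(\sigma i)$ for all $j\le i$ after arrival $i$.

**Combs.** All our algorithms build bundles in the same way, using a large integer $R$. They keep a list of closed intervals called *sites*, initially just the *root* $[0,1]$. The *territory* of a site is that site minus all sites created after it. Territories partition $[0,1]$ and can only shrink. Section 3 uses only the root.

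To *cut a comb* for player $i$, choose a *density* $x_{ig}\in(0,1/8]$ for each existing site $g$. Divide $[0,1]$ into *cells* of equal length $\delta_i$. Keep the cells at distance more than $R\delta_i$ from all other bundles and all endpoints of sites. Each kept cell lies in the territory of a single site $g$. Player $i$ receives its concentric closed subinterval of length $x_{ig}\delta_i$, called a *tooth*. For sites created later, put $x_{ig}=0$.

A tooth of player $j$ is *coarse* for an interval $I$ if it meets $I$ and $|I|\le R\delta_j$. We use three operations.

- *Thin* player $j$ in site $g$: lower $x_{jg}$ and shrink her teeth in that territory concentrically.
- *Clear* an interval $I$: remove all teeth that are coarse for $I$.
- *Open* a tooth $t$ of player $j$: remove $t$ and all her teeth within distance $R\delta_j$ of it, and make $t$ a new site.

Each arrival uses at most $k+1$ operations, including at most one opening. A tooth stays in the same territory for as long as it is held.

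We take $\delta_i$ so small that three conditions hold. First, $R\delta_i<|I|$ for every interval $I$ of players $1,\dots,i$. Second, $12n\delta_i\le\delta_{i-1}$ if $i>1$. Third, at all later times,
$$v_i(A_i)\ \ge\ \sum_g x_{ig}\,v_i(F_{ig})-\frac1R. \tag{1}$$
Here $x_{ig}$ is the current density, and $F_{ig}$ is the unallocated part of the territory of $g$ just before her comb is cut.

To see that (1) can be ensured, note that each $F_{ig}$ is a finite union of intervals. Hence the number of cells that meet it but are not kept, or that contain a breakpoint of $v_i$, is bounded independently of $\delta_i$. Each of the at most $(k+1)n$ operations removes at most $2R+3$ teeth. All these cells together have value tending to $0$ with $\delta_i$. In every other cell of $F_{ig}$, her tooth carries exactly an $x_{ig}$ fraction of the value.

**Lemma 1.** *Let $I$ be an interval of player $i$. The following hold from her arrival on.*

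*(a) All teeth coarse for $I$ belong to one player, who arrived before $i$. No further tooth ever becomes coarse for $I$.*

*(b) A player whose densities are at most $x$, and who has no tooth coarse for $I$, has share at most $(1+2/R)x$ of $I$.*

*Proof.* If $I$ meets teeth of players $j<l$, then $|I|>R\delta_l$ by the rule for keeping cells, so the tooth of $l$ is not coarse. Players $l\ge i$ have $R\delta_l<|I|$, and teeth only shrink. This proves (a).

For (b), suppose such a player $j$ has a tooth meeting $I$. Then $\delta_j<|I|/R$, and $I$ meets at most $|I|/\delta_j+2$ of her cells. ∎

By (a), each operation recalls from at most one player.

**Fresh Intervals.** Our adversary instances share an opening move. Suppose the algorithm is $\xi$-envy-free, and the rest of the instance needs at most $m$ arrivals and $m$ intervals of the following kind.

First send $(\tau+1)m$ *dummies*, uniform on pairwise disjoint intervals. Each then holds a set of positive measure in her own interval. By the Lebesgue density theorem there is $\ell^*>0$ such that, for every $\ell\le\ell^*$, each dummy has share at least $1-1/(4\xi)$ of some interval of length $\ell$ inside her own.

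At most $\tau m$ dummies are recalled afterwards. So at any time the adversary can take such an interval, of any length $\ell\le\ell^*$, from a dummy who has been neither used nor recalled. We call it a *fresh interval*. Fresh intervals are pairwise disjoint.

## 3 The Threshold of One Recall per Interval

With $k$ recalls, a newcomer can clear all her intervals. Every other bundle then looks evenly spread to her.

> **Algorithm 1: $k$-Recallable Algorithm $\mathcal A_\varepsilon$**
>
> Let $x=\varepsilon/(8n)$ and $R=\lceil 12/(\varepsilon x)\rceil$. For each arriving player:
> 1. Clear each of her intervals.
> 2. Cut her a comb of density $x$.

**Theorem 1.** *For $k$-interval valuations and $0<\varepsilon\le1$, algorithm $\mathcal A_\varepsilon$ is $k$-recallable and $(1+\varepsilon)$-envy-free, and every player keeps value at least $\varepsilon/(12n)$. There is also a $(k+1)$-recallable algorithm that is both 3-envy-free and 12-proportional.*

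*Proof.* Once a player's intervals are cleared, Lemma 1 shows that she values every present or future bundle at most $(1+2/R)x\le(1+\varepsilon/3)x$. When her comb is cut, the unallocated resource is therefore worth at least $1-2nx=1-\varepsilon/4$ to her. By (1) she always keeps at least $(1-\varepsilon/3)x\ge\varepsilon/(12n)$. The first claim follows from $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$.

For the second claim let $R=400n$. At arrival $i$, clear the newcomer's intervals, thin an earlier player of largest density to $1/(8i)$, and cut a comb of density $1/(8i)$.

Suppose a player's density was last set at arrival $t$. Each arrival since then has thinned a different one of the other $t-1$ players present at time $t$. Hence $i\le 2t-1$, and all densities at time $i$ lie in $[1/(8i),1/(4i)]$.

By Lemma 1, each player values each bundle at most $0.26/i$. Each comb is therefore cut from unallocated resource worth at least $0.74$ to its owner. By (1), every player has value at least $0.74/(8i)-1/R\ge0.09/i$ at time $i$. Both ratios follow. ∎

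Next we show that fewer than $k$ recalls cannot keep the ratio bounded. Fix $\tau\ge1$, $k=\tau+1$, and a $\tau$-recallable $\xi$-envy-free algorithm. A *resident* of an interval $J$ is a player who is uniform on $J$. We first force the algorithm to give many residents shares that do not vanish as $n$ grows.

**Lemma 2.** *There are numbers $\rho(T)>0$ and $m(T,N)$, depending only on their arguments and on $k,\xi$, with the following property. Given $\ell\le\ell^*$, the adversary can use at most $m(T,N)$ fresh intervals and at most $m(T,N)$ arrivals with piecewise uniform $k$-interval valuations to produce:*

- *a number $y\in[\rho(T),1]$, and*
- *$N$ of these intervals, each of length $\ell$ and each with $T$ residents whose smallest share lies in $[y,2y)$.*

*Proof.* Let $H=2\tau T$ and $d=4kH$. Take $P$ fresh intervals of length $\ell$, with $P$ large. The *claimants* of an interval are its dummy and the later players whose valuations include it. Its *height* is the largest share held by a claimant. The height can rise only when a new claimant arrives.

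For an integer $a\ge0$, let $S_a$ be the current set of intervals of height at least $\theta_a=\frac12(k\xi)^{-a}$. The adversary maintains a window of integers $[a,b]$ and a number $\gamma$ such that $|S_a|\ge\gamma P$. Initially the window is $[0,b_0]$ and $\gamma=1$.

There are $d$ rounds, each giving every interval at most one new claimant. At the start of a round, greedily color the intervals with $kd$ colors so that intervals with a common claimant have different colors. For each color in turn, do the following.

1. Split the window into $4k^2/\gamma$ equal subwindows. Replace it by one with $|S_b|-|S_a|\le\gamma P/(4k^2)$.
2. Let $U$ be the set of intervals of this color in $S_b$. Divide $U$ into $\lceil |U|/k\rceil$ groups of size at most $k$. For each group, send a player uniform on its union.

Step 2 allows $r\le|U|-|U|/k+k$ recalls. Let $z$ be the size of $S_a$ afterwards. An interval leaves $S_a$ only if the claimant who attained its height is recalled. These claimants are distinct within $U$, and any player claims at most $k$ intervals. These two facts give, respectively,
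$$z\ge |U|-\frac{\gamma P}{4k^2}-r\ge\frac{|U|}k-k-\frac{\gamma P}{4k^2},\qquad z\ge\gamma P-kr\ge\gamma P-k|U|-k^2 .$$
Adding $k^2$ times the first inequality to the second gives $(k^2+1)z\ge\frac34\gamma P-k^3-k^2$. For large $P$ this implies $z\ge\gamma P/(4k^2)$. We continue with $\gamma/(4k^2)$ in place of $\gamma$.

The successive values of $\gamma$ are known in advance. So we can choose $b_0$, independently of $P$, such that all subwindows have integer endpoints and the final window is longer than $\log_2(1/\gamma)$ for the final $\gamma$. That window contains integers $a,a+1$ with
$$f:=|S_a|\ge\gamma P\qquad\text{and}\qquad|S_{a+1}|\le2f.$$

An interval skipped in some round was outside $S_b$. Since $b$ never increases, it gets no further claimant and stays outside. Hence every interval in $S_a$ has $d$ claimants besides its dummy, and there are at least $df/k$ such players in total.

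By envy-freeness, each of them has share at least $\theta_a/(k\xi)=\theta_{a+1}$ of one of her intervals. Assign her to that interval, which lies in $S_{a+1}$. Intervals with fewer than $H$ assigned players account for at most $2fH=df/(2k)$ players, and no interval has more than $d$. So the number $N'$ of intervals with at least $H$ assigned players is at least $f/(2k)$.

Send $T$ residents to each of these $N'$ intervals. This allows at most $HN'/2$ recalls, so at least half of the intervals keep an unrecalled assigned player. In those intervals every resident has share at least $\rho(T):=\theta_{b_0}/\xi$.

Finally, group these intervals by which range $[2^j\rho(T),2^{j+1}\rho(T))$ contains their smallest resident share. The number of groups is independent of $P$, so one group has $N$ members if $P$ is large enough. At most $(d+T)P$ players have arrived. ∎

We call the intervals produced by Lemma 2 *stacks*. A stack is *intact* as long as none of its residents has been recalled since it was produced.

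**Theorem 2.** *For all $k>\tau\ge1$ and $\xi\ge1$, and all sufficiently large $n$, no $\tau$-recallable algorithm is $\xi$-envy-free for piecewise uniform $k$-interval valuations.*

*Proof.* We may assume $k=\tau+1$. We build $k$ types of stacks at scales so different that a player who wants one stack of each type must be given part of each. Let $B=16\xi^2$. For $p=1,\dots,k$ define successively
$$Q_p=\prod_{r<p}\frac B{\rho_r},\qquad a_p=\lceil4k\xi^2Q_p\rceil,\qquad T_p=\tau a_p+1,\qquad \rho_p=\rho(T_p).$$
Let $E=1+\sum_p\lceil2\xi/\rho_p\rceil$, $N=k^{2E}$, and $N_p=N+\tau\sum_{r<p}m(T_r,N_r)$.

In the order $p=k,\dots,1$, use Lemma 2 to build $N_p$ stacks of *type $p$*, each with $T_p$ residents and length $\ell_p$. Let $y_p$ be the resulting value of $y$, and put $M_p=y_p\ell_p$. The lengths are $\ell_k=\ell^*/Q_k$ and $\ell_{p-1}=BM_p/\rho_{p-1}$. Then all lengths are at most $\ell^*$, and
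$$M_{p-1}\ge BM_p,\qquad \ell_r\le Q_pM_p\quad(r<p).$$
By the choice of $N_p$, at least $N$ stacks of each type are intact when the construction ends.

In a stack of type $p$, every unrecalled resident holds length at least $M_p$. Some resident holds less than $2M_p$, so from then on nobody can hold more than $2\xi M_p$ of that stack.

A *visitor* is a player uniform on $J_1\cup\dots\cup J_k$, where $J_p$ is a stack of type $p$. We claim that, while $J_p$ is intact, she holds length at least $M_p/(2\xi)$ in $J_p$.

To prove this, consider the continuation in which $a_p$ players arrive who are uniform on $Y=J_1\cup\dots\cup J_{p-1}$. For $p=1$ no continuation is needed. One of these players holds at most $|Y|/a_p\le M_p/(4\xi^2)$ of $Y$. So the visitor ends with at most $M_p/(4\xi)$ of $Y$. In her stacks of higher type she holds at most
$$\sum_{r>p}2\xi M_r\le\frac{4\xi M_p}B=\frac{M_p}{4\xi}.$$
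Since $T_p>\tau a_p$, some resident of $J_p$ is still unrecalled, so the visitor needs total length at least $M_p/\xi$. At least $M_p/(2\xi)$ of it lies in $J_p$. Bundles never grow, so she held that much before the continuation. This proves the claim.

It follows that an intact stack of type $p$ has at most $2\xi/\rho_p$ visitors. We now force more.

Suppose that each type $p$ has $N'$ intact stacks with at least $e_p$ visitors each, where $k^2$ divides $N'$. Send $N'/k$ visitors to these stacks, using no stack twice. At most $(k-1)N'/k$ stacks cease to be intact, so each type keeps at least $N'/k$ of its stacks. Also, of the $N'$ stacks just visited, at least $N'/k$ remain intact, and at least $N'/k^2$ of those have the same type.

Thus we can increase one $e_p$ by $1$ while dividing $N'$ by $k^2$. Start from $N'=N$ and $e_1=\dots=e_k=0$. After $E$ repetitions some $e_p$ exceeds $2\xi/\rho_p$, a contradiction.

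The number of players used, including the dummies and the continuations, is bounded in terms of $k$ and $\xi$. ∎

## 4 When There Are Only One or Two Recalls

A newcomer can no longer clear all her intervals. Instead she may open her favorite tooth and take a relatively dense comb inside it. She is then the *founder* of that site. Later players who want the site become its *guests*, and their recalls are used to clear the founder's intervals and thin her comb. We first develop the tools common to both algorithms.

Let $w_i^*$ be the largest value to player $i$ of a single tooth at her arrival, before any recall, or $0$ if there are no teeth. Let $w_{ig}$ be her value for the territory of $g$, measured at her arrival or at the creation of $g$, whichever is later. We use the following terms.

- Player $i$ *watches* $g$ if, at that moment, its territory contains at least a $1/R$ fraction of one of her intervals. Watched sites have $w_{ig}>0$, and all others have $w_{ig}<1/R$.
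- A watched site is *major* for $i$ if it existed at her arrival and $w_{ig}\ge4kw_i^*$.
- Player $i$ is *obstructed* while some tooth is coarse for one of her intervals.
- A tooth is *exposed* to $i$ if one of her intervals meets it and lies inside its cell.

**Lemma 3.** *The following hold for each player $i$ from her arrival on.*

*(a) She watches at most $2k$ sites that existed at her arrival, and at most $k$ later ones. Each of the later ones was a coarse tooth for one of her intervals and has $w_{ig}\le w_i^*$.*

*(b) The teeth exposed to her are worth at most $kw_i^*$ in total, and there are none unless she is obstructed.*

*(c) The unexposed teeth of any player $j$ in the territory of $g$ are worth at most $4x_{jg}w_{ig}$ to her.*

*Proof.* Fix an interval $I$ of player $i$.

(a) Among the sites containing $I$, only the most recent has a territory meeting $I$. Suppose two sites $t,t'$ do not contain $I$, and each covers at least $|I|/R$ of it. Let their former owners be $j\le l$, respectively. Then $|I|\le R\delta_l$.

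If $j=l$, opening one of them would have removed the other. If $j<l$, note that $I$ contains an endpoint of $t$. When the comb of $l$ was cut, this point was in the bundle of $j$ or was an endpoint of a site. So it is more than $R\delta_l\ge|I|$ away from $t'$, again a contradiction. Hence $I$ accounts for at most two watched sites at her arrival.

A site opened later that covers $|I|/R$ of $I$ was coarse for $I$. By Lemma 1(a) it is part of a tooth present at her arrival, so it is worth at most $w_i^*$. Opening it removes all teeth coarse for $I$, so this happens at most once.

(b) A tooth exposed through $I$ is coarse for $I$. All coarse teeth have the same owner, and $I$ lies in at most one of that owner's cells. So $I$ exposes at most one tooth, which is worth at most $w_i^*$.

(c) Let $t$ be an unexposed tooth of $j$ in the territory of $g$ that meets $I$. Then $I$ contains an outer third $X$ of the cell of $t$. This third lay in the territory of $g$ when the comb was cut. Every site created since then that meets $X$ was a tooth of a player later than $j$. Such sites have total length at most $n\cdot\delta_j/(12n)$.

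So at least $\delta_j/4$ of $X$ remains in the territory of $g$, while $|t|=x_{jg}\delta_j$. Sum over the teeth of $j$, and then over the intervals of $i$ with their weights. ∎

From now on let $\beta=1/(32n)$ and $R=2^{12}k^2n^2$. Define
$$V_i=\sum_g x_{ig}w_{ig},$$
where the sum runs over the major sites of $i$ and the site she founds, if any. For the site she founds, $w_{ig}=w_i^*$.

**Lemma 4.** *Let $\Lambda\ge1$, and suppose the following always hold.*

1. *Each player has density at least $\beta$ in every site that existed when her comb was cut, and $\sum_jx_{jg}\le1/8$ for every site $g$.*
2. *$V_i\ge\beta w_i^*$, and $\Lambda V_i\ge w_i^*$ while $i$ is obstructed.*
3. *$\Lambda V_i\ge x_{jg}w_{ig}$ for every player $j$ and every site $g$ watched by $i$.*

*Then the algorithm is $112k\Lambda$-envy-free, and every player has value $\Omega(1/(k^2n))$.*

*Proof.* There are at most $n$ sites, so the unwatched ones have total weight at most $n/R\le1/2$. Hence some site watched at the arrival of $i$ has $w_{ig}\ge1/(4k)$. Either it is major or $w_i^*\ge1/(16k^2)$. In both cases
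$$V_i\ge\frac{\beta}{16k^2}=\frac{8n}R.$$

By Lemma 3 and condition 1, the allocated part of a major territory is worth at most $kw_i^*+w_{ig}/2\le\frac34w_{ig}$ at her arrival. The site she founds is entirely unallocated when her comb is cut. So (1) gives
$$v_i(A_i)\ge V_i/4-1/R\ge V_i/8.$$
Lemma 3 and conditions 2 and 3 give, for every $j$,
$$v_i(A_j)\le k\Lambda V_i+4\cdot3k\Lambda V_i+n/R\le14k\Lambda V_i .$$
The two bounds give the ratio $112k\Lambda$. ∎

Each algorithm uses levels $c_0>c_1>\dots>c_D\ge\beta$. Every site has a *stage* $r\in\{0,\dots,D\}$, and all densities in it are at most $c_r$. A new site starts in stage $0$, and its founder has density $c_0$ there. A site in stage $D$ is *settled*. The root is settled from the start.

For an unsettled site $g$ in stage $r$, the procedure $\mathrm{Work}(g)$ executes the first applicable rule below.

> **Procedure $\mathrm{Work}(g)$**
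> 1. If the founder is obstructed, clear one of her intervals that has a coarse tooth.
> 2. If she watches a site $h$ in a stage below $r$, call $\mathrm{Work}(h)$.
> 3. If some player has density above $c_{r+1}$ in $g$, thin that player to $c_{r+1}$ in $g$.
> 4. Move $g$ to stage $r+1$.

Stages decrease along the recursion, so a call terminates. It makes at most one recall. Put $c_{-1}=c_0$. The procedure maintains the following invariant.

**(F)** *If a founder has density $c_r$ in her site, then all densities in the sites she watches are at most $c_{r-1}$. If $r\ge1$, she is not obstructed.*

This is immediate for $r=0$. For $r\ge1$, she was thinned to $c_r$ in stage $r-1$, when rules 1 and 2 did not apply. By Lemmas 1(a) and 3(a), she is never obstructed again and never starts watching another site.

With one recall, each newcomer must choose between founding a site and working on an existing one. Let $s=5k$. Since $n$ is only an upper bound on the number of players, we may enlarge it so that $n\ge2^{10}s^5$. Set
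$$\mu=(32sn)^{1/3}\ge32s^2,\qquad D=\lceil\log_s\mu\rceil,\qquad c_r=\max\{s^{1-r}/\mu,\ s/\mu^2\}.$$
Then $c_0=\mu c_D$, $c_D=\mu\beta$, and $c_{r-1}\le sc_r$.

> **Algorithm 2: 1-Recallable Algorithm $\mathcal A^1$**
>
> For each arriving player $i$, let $w$ be the largest $w_{ig}$ over the unsettled sites she watches, or $0$ if there are none.
> 1. If $w<\mu w_i^*/s$, open a tooth worth $w_i^*$ and make her its founder.
> 2. Otherwise, if $w>0$, make her a guest with density $c_D$ in such a site $g$ with $w_{ig}=w$.
> 3. Cut her comb, using density $\beta$ in all other sites.
> 4. If she is a guest of $g$, call $\mathrm{Work}(g)$.

**Theorem 3.** *For $k$-interval valuations, algorithm $\mathcal A^1$ is 1-recallable and $O(k^{4/3}n^{1/3}+k^3)$-envy-free.*

*Proof.* Each arrival makes at most one opening or one call of Work, and never both. We verify Lemma 4 with $\Lambda=\mu$.

Let $C_r$ be the largest number of calls, direct or recursive, that any site receives while in stages below $r$. Rule 1 applies at most $k$ times. Rules 3 and 4 apply once per stage, because only the founder has density above $c_D$. Rule 2 passes the call to one of at most $3k$ sites, in a stage below $r-1$. Therefore
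$$C_0=0,\qquad C_r\le k+2r+3kC_{r-1},$$
and induction gives $C_r\le s^r$. Each guest makes a call while her site is unsettled, so a site has at most $s^D\le s\mu$ guests. Its total density is at most
$$n\beta+c_0+s\mu c_D=\frac1{32}+\frac s\mu+\frac{s^2}\mu\le\frac18 .$$
This proves condition 1.

Now fix a player $i$. If a site is major for her and was settled at her arrival, its densities are at most $\mu\beta$, so it satisfies condition 3. Every other site $h$ that she watches was unsettled at her arrival, was present but not major, or was created later. Since $\mu/s\ge4k$, in all three cases
$$w_{ih}\le\max\{w,\ \mu w_i^*/s\}.$$

*Case 1: she is a guest.* Then $w\ge\mu w_i^*/s$, so her site is major and $V_i\ge c_Dw\ge w_i^*/\mu\ge\beta w_i^*$. This gives condition 2. Also $x_{jh}w_{ih}\le c_0w=\mu c_Dw\le\mu V_i$.

*Case 2: she is a founder, with current density $c_r$.* Then $V_i\ge c_rw_i^*$. By (F), $c_r=s/\mu$ while she is obstructed, which gives condition 2. Again by (F), $x_{jh}w_{ih}\le sc_r\cdot\mu w_i^*/s\le\mu V_i$.

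*Case 3: she is neither.* Then $w=w_i^*=0$, so there is no such site $h$ and condition 2 is trivial.

By Lemma 4 the ratio is at most $112k\mu$. Allowing for the enlargement of $n$ gives the stated bound. ∎

The exponent $1/3$ is optimal already for two intervals.

**Theorem 4.** *Every 1-recallable algorithm that is $\xi$-envy-free for piecewise uniform 2-interval valuations has $\xi=\Omega(n^{1/3}/\log^{2/3}n)$.*

*Proof.* We may assume that $\xi\ge2$ is an integer. Let $\rho=1/(8\xi^2)$ and $T=9\xi^3$.

The adversary maintains a current interval $J$ and a list of players called *locks*. Each lock has a *strength* $\lambda\ge\rho$, with the following meaning: in every continuation, until that lock is recalled, somebody has share at least $\lambda$ of $J$. Initially $J$ is fresh, and its dummy is the only lock, with strength $\rho$.

In each step the adversary takes a fresh interval $J'$ of length $|J|/(4\xi)$ and sends a player uniform on $J\cup J'$. Let $u$ and $u'$ be her shares of $J$ and $J'$. Her value is proportional to $u+u'/(4\xi)$.

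*Case 1: the dummy of $J'$ is not recalled in this step.* Then $u'\le1/(4\xi)$ forever. Until this dummy is recalled, envy-freeness forces
$$u\ge\frac1{4\xi}\Big(\frac3{4\xi}-\frac1{4\xi}\Big)=\rho .$$
Add both the dummy and the newcomer as locks of strength $\rho$. If a lock was recalled, delete her from the list. The list grows by at least one.

*Case 2: that dummy is recalled, and $u\ge\rho/(2\xi)$.* Keep $J$ and the list.

*Case 3: that dummy is recalled, and $u<\rho/(2\xi)$.* While a lock of strength $\lambda$ remains unrecalled, the newcomer needs $u+u'/(4\xi)\ge\lambda/\xi$. Since $u$ cannot grow, this forces $u'\ge2\lambda$. Replace $J$ by $J'$ and double all strengths.

We now bound the number of steps of each kind, keeping $T$ arrivals in reserve.

The list never has more than $T$ locks. Otherwise, send $T$ residents of $J$. Some lock survives, so each resident needs share at least $\rho/\xi$. This is impossible, because $T\rho/\xi>1$. Hence Case 1 occurs at most $T$ times.

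Strengths cannot exceed $1$, so no lock stays on the list through $h=\lfloor\log_2(1/\rho)\rfloor+1$ occurrences of Case 3. During any period containing $h$ such occurrences, every lock listed at its start is deleted, each in a separate step of Case 1. The list therefore at least doubles in that period. So Case 3 occurs at most $q=h(\log_2T+1)=O(\log^2\xi)$ times.

For one choice of $J$, at most $2\xi/\rho=16\xi^3$ newcomers of Case 2 can remain unrecalled. They can be recalled only in steps of Case 1. Hence Case 2 occurs at most $16\xi^3(q+1)+T$ times.

The algorithm thus fails within $O(\xi^3\log^2\xi)$ steps. The dummies and the reserve increase the number of players by only a constant factor. Therefore $n=O(\xi^3\log^2\xi)$, which gives the theorem. ∎

With two recalls, a newcomer can found a site and also call Work. She may now be a guest in several sites, and counters decide which site is served. Here we use the original $n$. Set
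$$L=4k\ln(2n),\qquad U=4k(k+2)+L,\qquad \mu=10\sqrt U,\qquad c_r=\max\{\mu^{-r-1},\beta\},$$
and let $D$ be the first index with $c_D=\beta$. Every site has a counter, initially $0$.

> **Algorithm 3: 2-Recallable Algorithm $\mathcal A^2$**
>
> For each arriving player $i$:
> 1. If $w_i^*>0$, open a tooth worth $w_i^*$ and make her its founder.
> 2. Make her a guest in each unsettled major site, with density $c_{r+1}$ if its stage is $r$. Add $1$ to the counter of each such site.
> 3. Cut her comb, using density $\beta$ in all other sites.
> 4. Take a site with the largest counter. Call Work on it if it is unsettled. Reduce its counter by $4k$, stopping at $0$.

**Theorem 5.** *For $k$-interval valuations, algorithm $\mathcal A^2$ is 2-recallable and $O(k^3+k^{5/2}\sqrt{\log n})$-envy-free.*

*Proof.* Steps 1 and 4 each make at most one recall. We verify Lemma 4 with $\Lambda=4k\mu$.

First we bound the counters $b_g$. Let $\Phi=\sum_g e^{b_g/(4k)}$, padded with zero counters so that it has $n$ terms. Let $M$ be its largest term after step 2. That step increases at most $2k$ counters, so it raises $\Phi$ by at most
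$$2kM\big(1-e^{-1/(4k)}\big)\le M/2.$$
Step 4 replaces $M$ by $\max\{M/e,1\}\le M/2+1$. So $\Phi$ grows by at most $1$ per arrival. After every arrival we therefore have $\Phi\le2n$, and every counter is at most $L$.

For $r<D$, let $W_r$ and $G_r$ be the largest numbers of calls and of new guests that any site receives in stage $r$. The counter bound gives
$$G_r\le U_r:=4kW_r+L.$$
In stage $r$, rule 3 can apply only to the founder and to guests from earlier stages, once each. Counting all four rules,
$$W_r\le k+2+\sum_{r'<r}(3kW_{r'}+G_{r'})\le k+2+2\sum_{r'<r}U_{r'} .$$
Hence $U_r\le U+8k\sum_{r'<r}U_{r'}$, and so $U_r\le U(9k)^r$. Since $\mu\ge\max\{20k,34\}$, the total density in any site is at most
$$n\beta+\frac1\mu+\sum_{r\ge0}U(9k)^r\mu^{-r-2}\le\frac1{32}+\frac1{34}+\frac1{50}<\frac18 .$$
This proves condition 1.

Condition 2 is trivial if $w_i^*=0$. Otherwise $i$ is a founder with some density $c_r$, so $V_i\ge c_rw_i^*$. By (F), $c_r=c_0\ge1/\mu$ while she is obstructed. This gives condition 2.

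For condition 3, first take a major site of $i$, currently in stage $p$. Her density there is at least $c_{\min\{p+1,D\}}\ge c_p/\mu$, so $x_{jg}w_{ig}\le\mu V_i$. Any other watched site has $0<w_{ig}\le4kw_i^*$. Then she is a founder with some density $c_r$, and (F) gives
$$x_{jg}w_{ig}\le\mu c_r\cdot4kw_i^*\le4k\mu V_i.$$

By Lemma 4 the ratio is $O(k^2\mu)$, and $\mu=O(k+\sqrt{k\log(2n)})$. ∎

**Remark.** Each of our algorithms can be made non-wasteful in the sense of [11]. Run it unchanged, but hand each player only the part of her comb that lies in her own intervals. Her value stays the same, and nobody's envy increases.

## 5 Conclusion and Future Direction

For deterministic algorithms that know $n$ and $k$ and may leave resource unallocated, bounded envy for $k$-interval valuations requires exactly $k$ recalls per arrival. For fixed $k\ge2$, one recall gives ratio $\tilde\Theta(n^{1/3})$, and two give $O(\sqrt{\log n})$.

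Two questions remain open. The first is the exact growth rate for $2\le\tau<k$, where we have shown only that the ratio is unbounded and at most $O(\sqrt{\log n})$. The second concerns fragmentation. Our combs can have at least exponentially many teeth, and we make no claim about running time. It would be interesting to know which guarantees survive when each bundle may consist of only polynomially many intervals.

## References

[1] R. Alijani, M. Farhadi, M. Ghodsi, M. Seddighin, and A. S. Tajik. Envy-free mechanisms with minimum number of cuts. *AAAI*, 2017.

[2] Y. Chen, J. K. Lai, D. C. Parkes, and A. D. Procaccia. Truth, justice, and cake cutting. *Games and Economic Behavior*, 77(1):284–297, 2013.

[3] V. Chvátal and P. Erdős. Biased positional games. *Annals of Discrete Mathematics*, 2, 1978.

[4] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. *STOC*, 1987.

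[5] E. Friedman, C.-A. Psomas, and S. Vardi. Dynamic fair division with minimal disruptions. *EC*, 2015.

[6] J. He, A. D. Procaccia, A. Psomas, and D. Zeng. Achieving a fairer future by changing the past. *IJCAI*, 2019.

[7] Y. Huang and N. Teh. Online fair division with upgrade recourse. arXiv:2610.16943, 2026.

[8] S. Im, B. Moseley, K. Munagala, and K. Pruhs. Dynamic weighted fairness with minimal disruptions. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 2020.

[9] D. Kurokawa, J. K. Lai, and A. D. Procaccia. How to cut a cake before the party ends. *AAAI*, 2013.

[10] C. Levcopoulos and M. H. Overmars. A balanced search tree with $O(1)$ worst-case update time. *Acta Informatica*, 26, 1988.

[11] B. Li, W. Li, and Y. Li. Dynamic fair division problem with general valuations. *IJCAI*, 2018. arXiv:1802.05294.

[12] S. Vardi, A. Psomas, and E. Friedman. Dynamic fair resource division. *Mathematics of Operations Research*, pages 945–968, 2022.

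[13] T. Walsh. Online cake cutting. *Algorithmic Decision Theory*, pages 292–305, 2011.
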